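# What Makes Compositional Functions Learnable? The Strahler Number of the Computation Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A compositional function applies a span processor recursively along a computation DAG (cDAG). We determine which tree-shaped cDAGs can be learned efficiently from input–output examples alone. Tokens and latent states take $n$ values, inputs are uniform, and the span processor is any table outside a vanishing fraction. For every binary tree of polynomial size and height at most $n^{0.9}$, the cost of learning in the statistical query model is $n^{\Theta(S)}$, where $S$ is the Strahler number of the tree. Our algorithm is given neither the tree, the token encoder, the span processor nor the read-out. From token-valued labels, it recovers the tree and every latent value up to renaming, and it is correct on all inputs. The lower bound holds even if only the token encoder is unknown, or only the positions of the leaves. In particular, two trees can give every token the same locus of influence, while one is learnable in polynomial time and the other has cost $n^{\Omega(\log n)}$.

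## 1 Introduction

Compositional structure promises that a few examples can determine a function on exponentially many combinations of tokens. To study this promise, Ram, Klinger and Gray (2024) split a compositional function into a token encoder $e$, a cDAG $D$, a span processor $g$ and a read-out $h$. They measure its complexity by the locus of influence (LoI) of each token, and bound the generalization gap of binary-tree compositions in terms of the LoI.

That bound assumes that $e$ and $D$ are given and that training reaches a small error. Learning $D$ is left to future work. These assumptions set aside the central difficulty. With finitely many latent states, polynomially many examples always suffice by a counting argument, but no efficient learner need be able to use them. We therefore ask: *which cDAGs allow a compositional function to be learned efficiently from its inputs and outputs?*

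**Our contributions.** We answer this question for binary trees and almost all span processors.

- We give an algorithm that learns the function exactly, including its unknown cDAG, in time $\mathrm{poly}(L)\,n^{O(S)}$. Here $L$ is the input length and $S$ is the Strahler number. The time can be polynomial even for trees of depth $n^{0.9}$.
- We prove a statistical query lower bound of $n^{\Omega(S)}$ for every such tree. Polynomial learnability in this model is thus equivalent to bounded Strahler number.
- We show that no function of the LoIs determines learnability.

## 2 Related Work

Much of the theory of compositionality concerns what an architecture can express; see, for example, Chen, Peng and Wu (2024). On the learning side, Zhou, Dovrolis and Mussmann (2026) study regression with a hidden computation graph, and Rajaraman et al. (2026) obtain compositional generalization through curricula. Our learner sees only passive examples of a single length.

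A recurrent composition over a finite latent space is an automaton. Angluin and Chen (2015) learn random automata when the final state is visible. Cheng (2026) learns them in polynomial time from one label per word, a problem highlighted by Fish and Reyzin (2017). These results concern one known cDAG, the chain. They allow small vocabularies, which we do not.

For known balanced trees, Malach and Shalev-Shwartz (2019) learn circuits whose gates correlate with the label. Ren et al. (2026) learn the random hierarchy model of Cagnetta et al. (2024), in which the input distribution itself carries the hierarchy. Our tokens are independent, and their correlations with the label can be exponentially small. Schapire (1994) learns read-once Boolean formulas of unknown shape under product distributions. The leap complexity of Abbe, Boix-Adserà and Misiakiewicz (2023) governs functions of a bounded number of coordinates. We know of no earlier result that gives the order of the learning exponent for every tree shape.

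Several of our tools are borrowed. The Strahler number measures the registers needed to evaluate an expression (Ershov, 1958). Ehrenfeucht and Haussler (1989) use it, under the name rank, to learn decision trees. Our recursion on a budget follows theirs, although a decision tree tests visible variables and our nodes are latent. Rank tests for tree topology come from phylogenetics (Eriksson, 2005). Repeated compression by singular value decomposition (SVD) comes from spectral learning and tensor trains (Hsu, Kakade and Zhang, 2012; Oseledets, 2011). The lower bound uses the second-moment method of Blum et al. (1994).

## 3 Defining the Learning Problem

We use the compositional functions of Ram et al. with in-degree two, out-degree one and one sink. This is the case treated by their generalization bound.

**Definition 1.** A *tree composition* $f=(e,D,g,h)$ on inputs $X=(x_1,\dots,x_L)\in[n]^L$ has four components.

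- The token encoder $e(\cdot,i)$ is a permutation of $[n]$ for each position $i$.
- The cDAG $D$ is a rooted tree in which every internal node has two ordered children. Its leaves carry distinct positions, in any order. Other positions are ignored.
- The span processor is a table $g:[n]^2\to[n]$.
- The read-out $h:[n]\to\mathcal Y$ is either a bijection or *balanced*, meaning that it takes each of the values $\pm1$ on half of $[n]$.

Leaf $i$ has value $e(x_i,i)$, and an internal node applies $g$ to the values of its children. The output $f(X)$ is $h$ of the value of the root.

Throughout, $X$ is uniform, $n$ exceeds an absolute constant, and the height $T$ of $D$ satisfies $1\le T\le n^{0.9}$.

A *statistical query* of tolerance $\tau$ submits a function $\varphi$ with values in $[-1,1]$ and receives $\mathbb E\,\varphi(X,f(X))$ to within $\tau$ (Kearns, 1998). Such queries can be answered from random examples. Running time counts arithmetic operations, with an SVD counted as polynomially many.

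**Generic span processors.** Let $u$ be the uniform probability vector on $[n]$, let $J$ be the all-ones matrix, and put $\Pi=I-J/n$ and $\rho=\ln^3n$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Define
$$M_\beta(z,z')=\mathbb 1[g(z,\beta)=z'],\qquad N_\beta=M_\beta-J/n=M_\beta\Pi .$$
For $\alpha\in\mathbb R^n$, write $M(\alpha)=\sum_\beta\alpha_\beta M_\beta$ and $N(\alpha)=\sum_\beta\alpha_\beta N_\beta$.

**Definition 2.** A table $g$ is *generic* if the following hold for $g$ and for its transpose.

- **(G1)** Every value occurs between $0.9n$ and $1.1n$ times.
- **(G2)** For all $\alpha$, $\|N(\alpha)\|\le\rho\|\alpha\|$ and $\|N(\alpha)\|_F^2\ge n\|\alpha\|^2/2$.
- **(G3)** The map $\mathcal E(K)=\sum_\beta N_\beta KN_\beta^\top-\operatorname{tr}(\Pi K)I$ satisfies $\|\mathcal E(K)\|_F\le\rho\sqrt n\,\|K\|_F$ for all $K$.
- **(G4)** At most $n^{0.9}$ singular values of $M(u)$ are below $n^{-0.7}$.

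**Proposition 1.** A uniformly random table is generic with probability $1-o(1)$.

The proof is in Appendix A. Genericity does not refer to the tree, so one generic table serves for all trees.

**Definition 3.** The *Strahler number* of a leaf is $0$. A node whose children have numbers $s\ne s'$ has number $\max(s,s')$. A node whose children both have number $s$ has number $s+1$. The Strahler number of a tree is that of its root.

An internal node always has a child with a smaller number. Hence a node with number at most $S$ has a leaf at most $S$ levels beneath it. Also, the Strahler number is at most $\log_2L$.

**Example 1.** Let $m$ be a power of two with $\sqrt n/2<m\le\sqrt n$. Build a tree with $t+1$ internal nodes at each depth $t<m$. At each depth $t<m-1$, one node *splits* into two internal children, and every other internal node has one internal child and one leaf. All children at depth $m$ are leaves.

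If the splits lie on one path, we get a tree $D_1$ with Strahler number $2$. If we always split a branch with the fewest previous splits, we get a tree $D_2$ with Strahler number $1+\log_2m$. The two trees have equally many leaves at every depth, so we can give each position the same depth in both.

In a tree, the LoI of position $i$ is $c^{\mathrm{depth}(i)}$, where $c$ is a smoothness constant of $g$. Thus $D_1$ and $D_2$ have identical absolute and relative LoIs, whatever $c$ is.

## 4 The Cost of Learning Compositional Functions

### 4.1 Upper and Lower Bounds

**Theorem 1.** There is an algorithm that, given $n$, $L$ and an integer $1\le S\le n^{0.01}$, learns every tree composition with generic $g$, bijective $h$ and Strahler number at most $S$. It uses $L^2n^{O(S)}$ statistical queries of tolerance $n^{-O(S)}$ and time $\mathrm{poly}(L)\,n^{O(S)}$.

It returns $D$, up to the order of children, with tables that compute the value of every node up to renaming. The resulting circuit equals $f$ on all $n^L$ inputs.

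By Hoeffding's inequality, $\mathrm{poly}(L)\,n^{O(S)}\log(2/\xi)$ random examples suffice with probability $1-\xi$. The conclusion is exact systematic generalization: every unseen combination of parts is handled correctly. One bit per example also suffices for prediction.

**Corollary 1.** Fix a balanced $h$. For a $1-o(1)$ fraction of tables $g$, all tree compositions with these $g,h$ and Strahler number at most $S\le n^{0.01}$ are learnable to error $\varepsilon$. The time, number of queries and inverse tolerance are $\mathrm{poly}(L,1/\varepsilon)\,n^{O(S)}$. The learner is given none of $e,D,g,h$.

Both results are proved in Appendix B. The next theorem, proved in Appendix C, shows that the exponent has the right order for each tree.

**Theorem 2.** Fix a generic $g$, a bijective or balanced $h$, and a tree shape with height $T$ and Strahler number $S$. Reveal these to the learner. Draw the rest of $f$ in either of two ways.

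- **(a) Unknown encoder.** The leaf positions are revealed. The permutations $e(\cdot,i)$ are independent and uniform.
- **(b) Unknown positions.** The encoder is the identity. The leaves receive uniformly random distinct positions, and $L$ exceeds the number of leaves by at least $4^{S+1}n$.

Put $\theta=40\rho^4T/n$. For every learner making $Q$ queries of tolerance $\tau$, there is a valid oracle such that, with probability at least
$$1-(Q+1)\,n\,\theta^{S+1}/\tau^2,$$
the learner's accuracy is at most $1/|\mathcal Y|+\tau+o(1)$.

We always have $\theta\le n^{-0.09}$. For trees of height $n^{o(1)}$, learning requires $Q/\tau^2\ge n^{(1-o(1))S}$. Combining the bounds gives the following.

**Corollary 2.** Let $L\le\mathrm{poly}(n)$, and fix for each $n$ a tree, a generic $g$ and a bijective $h$. The resulting tree compositions are learnable with polynomially many queries of inverse-polynomial tolerance if and only if the Strahler numbers are bounded. In Example 1, the tree $D_1$ is learnable in polynomial time, while $D_2$ requires $Q/\tau^2\ge n^{\Omega(\log n)}$.

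| cDAG | Maximum LoI for $c>1$ | Strahler number | Cost of learning |
|---|---|---|---|
| Unidirectional recurrence | $c^{L-1}$ | $1$ | $\mathrm{poly}(n)$ |
| Balanced tree | $c^{\log_2L}$ | $\log_2L$ | $n^{\Theta(\log L)}$ |
| $D_1$ | $c^m$ | $2$ | $\mathrm{poly}(n)$ |
| $D_2$ | $c^m$ | $1+\log_2m$ | $n^{\Theta(\log n)}$ |

### 4.2 Discussion

The Strahler number arises as follows. The effect of a node on the label passes one sibling subtree at each level. If the learner must average over that sibling, the effect shrinks by a factor of about $\sqrt n$. If the learner can already compute the sibling, it can condition on its value, and almost nothing is lost.

So the exponent counts the siblings that have not yet been learned. At each node, one child must be learned while the other is unknown. Learning the simpler child first gives exactly the recursion of Definition 3. The LoI charges every level equally and so cannot detect this. There is no conflict with the bound of Ram et al., which concerns the generalization gap after training has succeeded.

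Our proofs of Theorems 1 and 2 also allow a different generic table at each node. They do require uniform tokens, a vocabulary of the same size as the latent space, and a tree that does not depend on the input. The constants in the two exponents are far apart, and the lower bound applies only to statistical query learners.

## 5 Conclusion

For almost all span processors, the Strahler number of a tree-shaped cDAG determines the exponent of learning up to a constant factor. When it is bounded, the tree and its tables can be recovered together in polynomial time, without intermediate supervision. Input-dependent cDAGs, and cDAGs that reuse intermediate values, remain open.

## A Technical Details for §3

We write $M'$ and $N'$ for the matrices of the transposed table.

### A.1 Proof of Proposition 1

By symmetry it suffices to verify each condition for $g$. Condition (G1) follows from Chernoff's bound.

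A $\mathrm{Bin}(n,1/n)$ variable exceeds $\ln n$ with probability $n^{-\omega(1)}$. So with probability $1-n^{-\omega(1)}$, each value occurs at most $\ln n$ times in each row and each column. Call this event $\mathcal L$. On $\mathcal L$ we have $\|N_\beta\|^2\le\|M_\beta\|^2\le\ln n$, and likewise for $N'_z$.

**The first part of (G2).** We use a discrepancy argument in the style of Friedman, Kahn and Szemerédi (1989). Take nonempty $A,B,C\subseteq[n]$ whose sizes, once sorted, are $s_1\le s_2\le s_3$. The number of pairs in $A\times B$ that $g$ maps into $C$ is binomial with mean $\mu=s_1s_2s_3/n$.

There are at most $(n+1)^{3s_3}$ triples with a given $s_3$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ every count deviates from its mean by
$$O\big(\sqrt{\mu s_3\ln n}+s_3\ln n\big).$$
If $s_3\le s_1s_2$, this is $O(\sqrt{s_1s_2s_3}\,\ln n)$. Otherwise the same bound holds on $\mathcal L$, because the count and its mean are both at most $s_1s_2\ln n$.

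Thus the trilinear form $a^\top N(\alpha)a'$ is $O(\ln n)$ on indicator vectors scaled to unit length. A nonnegative unit vector with sorted entries $a_1\ge\dots\ge a_n\ge a_{n+1}=0$ is a combination of such vectors with total weight
$$\sum_t(a_t-a_{t+1})\sqrt t\le\sum_ta_t/\sqrt t\le\sqrt{1+\ln n}.$$
Splitting all three vectors into positive and negative parts gives $\|N(\alpha)\|=O(\ln^{2.5}n)\|\alpha\|$.

**The second part of (G2), and (G3).** The matrix Bernstein inequality (Tropp, 2012) implies the following. A sum of $n$ independent centered $m\times m$ matrices, each of norm at most $R$, has norm at least $t$ with probability at most $2m\exp(-t^2/(2nR^2+2Rt/3))$.

Apply this to $\sum_zN'_zN_z'^\top$ and to $\sum_\beta N_\beta\otimes N_\beta$. First replace any summand of norm above $\ln n$ by zero, and then center. Summands always have norm at most $n$, so the replacement changes the means by $n^{-\omega(1)}$, and it changes nothing on $\mathcal L$. With probability $1-o(1)$, both sums are within $2\sqrt n\ln^2n$ of their means.

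The rows of each $N_\beta$ and $N'_z$ are independent and centered, with covariance $\Pi/n$. The first sum therefore has mean $(n-1)I$, and its quadratic form is $\|N(\alpha)\|_F^2$. The second sum represents $K\mapsto\sum_\beta N_\beta KN_\beta^\top$, whose mean is $K\mapsto\operatorname{tr}(\Pi K)I$. Both conditions follow.

**Condition (G4).** The rows of $nM(u)$ are independent, and each is a sum of $n$ independent uniform basis vectors. Put $m=\lceil n^{0.85}\rceil$ and keep the first $n-m$ rows.

For a kept row $Y$, let $P$ project onto an $m$-dimensional space orthogonal to $u$ and to the other kept rows. Given those rows, $PY$ is a sum of $n$ independent centered vectors with norm at most one and covariance $P/n$. Hence $\|PY\|^2$ has mean $m$ and variance at most $m+2m$. It is below $m/2$ with probability at most $12/m$.

By Markov's inequality, with probability $1-o(1)$ this happens for at most $m$ rows. Delete them. Each remaining row has squared distance at least $m/2$ from the span of the others.

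For a matrix with linearly independent rows, $\sum_t\sigma_t^{-2}$ equals the sum of the inverse squares of these distances (Tao and Vu, 2010). Here it is at most $2n/m$, so at most $2n^{0.75}$ singular values are below $n^{0.3}$. Restoring the removed rows adds at most $2m$ such values. Finally, $2m+2n^{0.75}\le n^{0.9}$. ∎

### A.2 Counting singular values

Let $r_\kappa(A)$ be the number of singular values of $A$ that are at least $\kappa$.

**Lemma 1.**

1. If $A$ has $m$ columns, then $r_{\kappa\kappa'}(AB)\ge r_\kappa(A)+r_{\kappa'}(B)-m$.
2. We have $r_{\kappa\kappa'}(A\otimes B)\ge r_\kappa(A)\,r_{\kappa'}(B)$. Adding a matrix of rank $t$ changes $r_\kappa$ by at most $t$.
3. If $A$ is $n\times n$, $\|A\|\le\rho a$ and $\|A\|_F^2\ge na^2/2$, then $r_{a/2}(A)\ge n/(4\rho^2)$.
4. If $A$ is $m\times m$, $\|A\|_F^2\ge a>0$ and $\|A^\top A\|_F\le b$, then $r_{\sqrt{a/(2m)}}(A)\ge a^2/(4b^2)$.

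*Proof.* For (1), take a subspace of dimension $r_{\kappa'}(B)$ on which $B$ stretches by at least $\kappa'$. Intersect its image with the corresponding subspace for $A$, and apply the min-max principle. Part (2) is standard.

In (3), the singular values counted contribute at least $na^2/4$ to $\|A\|_F^2$, and each contributes at most $\rho^2a^2$. In (4), they contribute at least $a/2$, and we apply Cauchy–Schwarz. ∎

### A.3 Signals along a path

We use the same letter for a node and its random value, and write $\pi_v$ for the law of $v$. In the analysis we identify a token with its encoding, since this only permutes indices.

Suppose $p$ has children $v$ and $b$. Then $M_\beta$ denotes the map from $v$ to $p$ when $b=\beta$, and $M'$ exchanges the roles of the children. Both families satisfy Definition 2. For a probability vector $\mu$ we have
$$\Pi M(\mu)=\Pi N(\mu)\Pi. \tag{1}$$

For $w$ beneath $v$, let $P_{w\to v}(z,z')=\Pr[v=z'\mid w=z]$. Put $c=\rho\sqrt{2/n}$, so that $c\le n^{-1/3}$.

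**Lemma 2.** Every node satisfies $\|\pi_v-u\|\le2\rho/n$ and $1/(2n)\le\pi_v(z)\le2/n$. If $w$ is $\ell$ levels beneath $v$, then
$$\|\Pi P_{w\to v}\|\le c^\ell,\qquad r_{n^{-\ell}}(P_{w\to v})\ge n-\ell n^{0.9}.$$

*Proof.* Leaves are uniform. Suppose the first two claims hold for the children $l,r$ of $v$, so that $\|\pi_l\|^2,\|\pi_r\|^2\le2/n$. Then $\pi_v-u=N(\pi_r)^\top\pi_l$ has norm at most $2\rho/n$. Moreover,
$$\pi_v-M(u)^\top u=N(\pi_r)^\top(\pi_l-u)+N(\pi_r-u)^\top u$$
has norm $O(\rho^2n^{-3/2})$. The entrywise bounds now follow from (G1).

The matrix $P_{w\to v}$ is a product of $\ell$ matrices $M(\pi_b)$, one for each sibling $b$ on the path. Equation (1) and (G2) give the norm bound. Each factor is within $2\rho^2/n$ of the corresponding $M(u)$, so (G4) gives $r_{1/n}(M(\pi_b))\ge n-n^{0.9}$. Apply Lemma 1(1). ∎

For a matrix $F$ with rows $F(z)$, $z\in[n]$, define
$$\operatorname{Var}_v(F)=\min_a\sum_z\pi_v(z)\|F(z)-a\|^2.$$
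Lemma 2 gives
$$\|\Pi F\|_F^2/(2n)\le\operatorname{Var}_v(F)\le2\|\Pi F\|_F^2/n. \tag{2}$$

**Lemma 3.** Let $p$ have children $v,b$, and let $\mu$ be a probability vector. Then
$$\operatorname{Var}_v(M(\mu)F)\le4\rho^2\|\mu\|^2\operatorname{Var}_p(F), \tag{3}$$
$$(1-4c^2)\operatorname{Var}_p(F)\le\sum_\beta\pi_b(\beta)\operatorname{Var}_v(M_\beta F)\le\operatorname{Var}_p(F). \tag{4}$$

*Proof.* Inequality (3) follows from (1), (2) and (G2). By the law of total variance, the sum in (4) equals $\operatorname{Var}_p(F)-\operatorname{Var}_b(M'(\pi_v)F)$. Bound the last term by (3), with the children exchanged. ∎

## B Technical Details for Theorem 1

We work in a slightly wider setting, which Corollary 1 needs. Fix a node $v_0$ of Strahler number at most $S$. Let the label $y$ be a function of $X$ with at most $n^3$ values, depending on the tokens beneath $v_0$ only through the value of $v_0$. Assume that
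$$F_0(z,y)=\Pr[y\mid v_0=z]\quad\text{satisfies}\quad\sigma_n(F_0)\ge n^{-S}.$$
We will learn the subtree at $v_0$, using only $S\le n^{0.02}$. In Theorem 1, $v_0$ is the root and $F_0$ is a permutation matrix.

Put $d=25S$. A leaf is *near* $v$ if it is at most $d$ levels beneath $v$. *Witnesses* for $v$ are two leaves near $v$, one in the subtree of each child. If $v_0$ is not the root, we assume that witnesses for it are given.

A matrix with $n$ rows is *$\kappa$-full* if $r_\kappa\ge n-n^{0.95}$. By Lemma 2, a transition matrix over $\ell\le d$ levels is $n^{-\ell}$-full.

### B.1 Views

A *view* of $v$ marks each sibling along the path from $v_0$ to $v$ as *seen* or *hidden*, with at most $S$ hidden. The seen siblings will be those that the learner can already compute.

Let $\omega$ consist of $y$ and the values $\omega_b$ of the seen siblings, and put $\pi(\omega)=\prod_{b\text{ seen}}\pi_b(\omega_b)$. The matrix of the view is
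$$F_v(z,\omega)=\Pr[\omega\mid v=z]/\sqrt{\pi(\omega)}.$$
For a step from $p$ to its child $v$, with sibling $b$,
$$F_v=\begin{cases}M(\pi_b)F_p&\text{if $b$ is hidden},\\[2pt] \big[\sqrt{\pi_b(\beta)}\,M_\beta F_p\big]_{\beta\in[n]}&\text{if $b$ is seen},\end{cases} \tag{5}$$
where the blocks are placed side by side. By induction, all rows have norm at most one.

The next lemma shows that the strength of a view does not depend on the length of the path.

**Lemma 4.** In every view, $F_v$ is $n^{-3S}$-full.

*Proof.* We track the singular values of $\Pi F$. Initially, $n-1$ of them are at least $n^{-S}$. By (1) and Lemmas 1 and 2, a hidden step divides the threshold by $n$ and loses at most $2n^{0.9}$ singular values.

Now consider a maximal run of seen steps, starting with $r_\kappa(\Pi F)\ge n/2$. We claim that it ends with $r_{\kappa/8}(\Pi F)\ge n-O(\rho^4)$.

A seen step acts on $K=\Pi FF^\top\Pi$ by
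$$K\mapsto\sum_\beta\pi_b(\beta)\,\Pi N_\beta KN_\beta^\top\Pi.$$
This map is linear and preserves the semidefinite order. At the start of the run, $K\succeq\kappa^2K_0$ for an orthogonal projector $K_0=\Pi K_0\Pi$ of rank at least $n/2$. So it suffices to follow the images $K_1,K_2,\dots$ of $K_0$.

These images arise from (5) by starting with $F=K_0$. Since $(1-4c^2)^T\ge1/2$, inequalities (2) and (4) give
$$n/16\le\operatorname{tr}K_t\le4n.$$
By Lemma 2, $\tfrac12C_t\preceq K_{t+1}\preceq2C_t$, where
$$C_t=\frac{\operatorname{tr}K_t}{n}\,\Pi+\frac1n\,\Pi\,\mathcal E(K_t)\,\Pi.$$
Using (G3) and $\|K_t\|_F\le\operatorname{tr}K_t$, we get $\|K_{t+1}\|_F\le16\rho\sqrt n$. This bound also holds for $K_0$.

A second use of (G3) now shows that the last term of $C_t$ has Frobenius norm at most $16\rho^2$. Only $O(\rho^4)$ of its eigenvalues can exceed $1/32$ in absolute value. So all but $O(\rho^4)$ eigenvalues of $K_{t+1}$ are at least $1/64$, proving the claim.

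There are at most $S$ hidden steps and $S+1$ runs. The number of lost singular values never exceeds $2(S+1)n^{0.9}\le n^{0.95}$, so the claim applies to every run. The final threshold is at least $n^{-2S}8^{-S-1}\ge n^{-3S}$. ∎

### B.2 What nearby leaves reveal

The first lemma says that two witnesses excite every direction of the latent space.

**Lemma 5.** If $i,j$ are witnesses for $v$, the $n^2\times n$ matrix $P_{ij\to v}=\Pr[v\mid x_i,x_j]$ has $\sigma_n\ge n^{-51S}$.

*Proof.* Let $l,r$ be the children of $v$, with $i$ beneath $l$, and let $\alpha$ be a unit vector. Write $G(\alpha)$ for the matrix with entries $\alpha_{g(z,\beta)}$. The vector $P_{ij\to v}\alpha$ lists the entries of
$$P_{i\to l}\,G(\alpha)\,P_{j\to r}^\top.$$

Put $a=\|\Pi\alpha\|$. By (G1) and (G2), Lemma 1(3) applies to $G(\Pi\alpha)$. This differs from $G(\alpha)$ by a multiple of $J$, so
$$r_{a/2}(G(\alpha))\ge n/(4\rho^2)-1>2n^{0.95}.$$
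Both outer factors are $n^{-d}$-full. Hence $\|P_{ij\to v}\alpha\|\ge n^{-2d}a/2$, which suffices if $a\ge1/(4\sqrt n)$.

Otherwise, all entries of $\alpha$ have the same sign and magnitude at least $1/(2\sqrt n)$. The same is then true of their averages, which are the entries of $P_{ij\to v}\alpha$. ∎

The second lemma detects the shape of the tree. Fix a view of $v$, and let $i,j,k$ be distinct leaves beneath $v$. Define $\Psi_{ij|k}$, with rows $(x_i,x_j)$ and columns $(x_k,\omega)$, by the entries
$$\sum_z\Pr[v=z\mid x_i,x_j,x_k]\,F_v(z,\omega).$$

**Lemma 6.** Suppose $i,j,k$ are near $v$, and $k$ is beneath the lowest common ancestor $w$ of $i$ and $j$. Then $\sigma_{n+1}(\Psi_{ij|k})\ge n^{-129S}$.

*Proof.* By symmetry, assume that $i,k$ are beneath the child $w_1$ of $w$, and $j$ is in the subtree of the other child $w_2$. Let $p$ be the lowest common ancestor of $i,k$. Let $p_1,p_2$ be its children on the sides of $i,k$ respectively, and put $P=P_{p\to w_1}$.

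Let $M_s$ be the map from $p_2$ to $p$ when $p_1=s$. Let $\widetilde M_t$ be the map from $w_1$ to $w$ when $w_2=t$. Define the $n^2\times n^2$ matrix $R$ whose row $(s,t)$ lists the entries of $M_sP\widetilde M_t$. Disjoint subtrees are independent, so
$$\Psi_{ij|k}=(P_{i\to p_1}\otimes P_{j\to w_2})\;R\;\big(P_{k\to p_2}^\top\otimes(P_{w\to v}F_v)\big). \tag{6}$$

Put $A=\Pi P$. Since $P$ is $n^{-d}$-full, $\|A\|_F\ge n^{-d}$. Define $R^\circ$ by the rows $N_sA\widetilde N_t$. The difference
$$M_sP\widetilde M_t-N_sA\widetilde N_t=J/n+(J/n)P\widetilde N_t$$
does not depend on $s$. Hence $R-R^\circ$ has rank at most $n$.

If $B=\Pi B$, then (G1) gives $\sum_s\|N_sB\|_F^2\ge0.9n\|B\|_F^2$. For each row $\alpha^\top$ of $A$, (G2) gives $\sum_t\|\alpha^\top\widetilde N_t\|^2=\|\widetilde N'(\alpha)\|_F^2\ge n\|\alpha\|^2/2$. Together these yield
$$\|R^\circ\|_F^2\ge n^2\|A\|_F^2/4.$$

Next let $a$ be the vector of entries of $A$. Then $R^{\circ\top}R^\circ=(\mathcal A\otimes\mathcal B)(aa^\top)$, where
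$$\mathcal A(K)=\sum_sN_sKN_s^\top=\operatorname{tr}(\Pi K)I+\mathcal E(K),$$
$$\mathcal B(K)=\sum_t\widetilde N_t^\top K\widetilde N_t=\operatorname{tr}(K)\Pi+\widetilde{\mathcal E}^*(K).$$
The adjoint $\widetilde{\mathcal E}^*$ obeys the same bound (G3). The matrix $aa^\top$ and its partial traces $AA^\top$ and $A^\top A$ all have Frobenius norm at most $\|A\|_F^2$. Expanding the tensor product into four terms gives
$$\|R^{\circ\top}R^\circ\|_F\le(\sqrt n+\rho\sqrt n)^2\|A\|_F^2\le2\rho^2n\|A\|_F^2.$$

By Lemma 1(4) and (2), the matrix $R$ has at least $n^2/(256\rho^4)-n$ singular values of size at least $n^{-d}/3$.

The left factor in (6) has at least $n^2-2n^{1.95}$ singular values of size at least $n^{-2d}$. By Lemma 4, the right factor has at least $n^2-3n^{1.95}$ of size at least $n^{-2d-3S}$. So the product has at least
$$n^2/(256\rho^4)-n-5n^{1.95}>n$$
singular values of size at least $n^{-5d-3S}/3\ge n^{-129S}$. ∎

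The third lemma separates the individual states of a node.

**Lemma 7.** Fix a view of $v$ and states $z\ne z'$, and put $\alpha=\mathbb 1_z-\mathbb 1_{z'}$.

1. If $v=v_0$ or the sibling of $v$ is seen, then $\|\alpha^\top F_v\|\ge n^{-5S}$.
2. If the sibling $b$ is hidden and the parent is $p$, some leaf $k$ in the subtree of $b$ satisfies $\|P_{k\to b}M'(\alpha)F_p\|\ge n^{-5S}$.

*Proof.* The case $v=v_0$ holds by assumption. Otherwise, note that $M'(\alpha)=N'(\alpha)$, so (G2) and Lemma 1(3) give $r_{1/2}(M'(\alpha))\ge n/(4\rho^2)$.

If $b$ is seen, then (5) and Lemma 4 give
$$\|\alpha^\top F_v\|\ge\frac{\|M'(\alpha)F_p\|_F}{\sqrt{2n}}\ge\frac{n^{-3S}}{2\sqrt{2n}}.$$
If $b$ is hidden, choose $k$ at most $S$ levels beneath $b$. The two outer factors are $n^{-S}$-full and $n^{-3S}$-full, so the product has norm at least $n^{-4S}/2$. ∎

### B.3 Measuring a view

The tuple $\omega$ can take exponentially many values. The learner therefore keeps a *feature matrix* $\Phi$, with rows indexed by $\omega$ and at most $n^4$ orthonormal columns. Its error is
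$$\operatorname{err}(\Phi)=\max_z\|F_v(z)(I-\Phi\Phi^\top)\|.$$
The random row vector $\psi=\Phi(\omega)/\sqrt{\pi(\omega)}$ satisfies $\mathbb E[\psi\mid v=z]=F_v(z)\Phi$. Since $\Pr[\omega]\le\pi(\omega)$, each coordinate of $\psi$ has second moment at most one.

We estimate conditional means of $\psi$ given at most three independent variables, each a token or the value of a learned node. Every conditioning event has probability at least $(2n)^{-3}$. Truncating a coordinate of $\psi$ at magnitude $B$ changes it by at most $1/B$ in expected absolute value. The laws of the at most $T$ seen siblings can also be estimated by queries.

It follows that $\mathrm{poly}(n)$ queries of tolerance $n^{-O(S)}$ estimate any such array to Frobenius error
$$\eta=n^{-200S}.$$
The learner knows the values of learned nodes only up to renaming, which again just permutes indices.

At $v_0$ we take $\Phi=I$. At a hidden step we keep $\Phi$. By (5) and convexity, its error does not increase.

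At a seen step to a node $v$ with witnesses $i,j$, first form the block-diagonal matrix $\Phi^+=I_n\otimes\Phi$. By (5), this does not increase the error either. Then estimate
$$\Theta=\mathbb E[\psi^+\mid x_i,x_j]=P_{ij\to v}F_v\Phi^+,$$
which has rank at most $n$. Let $Z$ consist of the top $n$ right singular vectors of the estimate. The new feature matrix is $\Phi^+Z$.

We have $\|\Theta(I-ZZ^\top)\|\le2\eta$, so Lemma 5 gives
$$\|F_v\Phi^+(I-ZZ^\top)\|\le2\eta n^{51S}.$$
Thus a seen step adds at most $2\eta n^{51S}$ to the error, and it does not amplify earlier errors. Along any path,
$$\operatorname{err}(\Phi)\le2T\eta n^{51S}\le n^{-148S}. \tag{7}$$
A row of $\Phi$ is a product of at most $T$ stored matrices of polynomial size, so $\psi$ can be evaluated efficiently.

We use two tests.

**Triple test.** Arrange $\mathbb E[\psi\mid x_i,x_j,x_k]$ with rows $(x_i,x_j)$, where $i,j$ are beneath $v$. Accept $(i,j\mid k)$ if the estimate has $\sigma_{n+1}\ge n^{-130S}$.

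If $k$ is not beneath the lowest common ancestor of $i,j$, the true matrix factors through the $n$ values of that ancestor. The test therefore rejects, wherever $k$ lies.

If $k$ is beneath that ancestor and all three leaves are near $v$, the true matrix is $\Psi_{ij|k}(I\otimes\Phi)$. Its singular values differ from those of $\Psi_{ij|k}$ by at most $n^{3/2}\operatorname{err}(\Phi)$. By Lemma 6 and (7), the test accepts.

**Depth test.** Accept $i$ if the estimate of $\Pi\,\mathbb E[\psi\mid x_i]$ has norm at least $n^{-7S}$.

For a leaf $\ell$ levels beneath $v$, the true matrix is $\Pi P_{i\to v}F_v\Phi$. If $\ell\le S+2$, Lemmas 1, 2 and 4 give $\|\Pi P_{i\to v}F_v\|\ge n^{-6S}$, so the test accepts by (7). If $\ell>d$, the norm is at most $c^\ell\sqrt n\le n^{-8S}$, so it rejects. At the root it also rejects every ignored position, for which the true matrix is zero.

### B.4 The algorithm

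A leaf is named by its position, and an internal node other than the root is named by witnesses. The procedure $\mathrm{Learn}(v,s)$ receives a view of $v$ with $S-s$ hidden siblings, together with its feature matrix. We call $\mathrm{Learn}(v_0,S)$.

1. If $v$ is a leaf, return its token. Otherwise, if $s=0$, fail.
2. Take the witnesses $i,j$ and every $k$ for which $(i,j\mid k)$ is accepted. At the root, take all positions instead. Let $V$ consist of those that pass the depth test.
3. Run the triple test on all triples in $V$, and use the results to name the two children of $v$.
4. Call $\mathrm{Learn}$ on each child with budget $s-1$ and its sibling hidden. If both calls fail, fail.
5. If exactly one call succeeded, mark that child as seen and update the features. Call $\mathrm{Learn}$ on the other child with budget $s$. If this fails, fail.
6. Both children $l,r$ can now be computed. For each pair of their values, estimate its *signature*. This consists of $\mathbb E[\psi\mid l,r]$ and, for every position $k$ not beneath $v$, the matrix $\mathbb E[\psi\mid l,r,x_k]$ with rows $x_k$. Group two pairs together if all components agree to within $n^{-6S}$ in norm. Return the two subtrees and the table that maps each pair to its group.

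*Proof of Theorem 1.* We first check that all names are correct. Suppose the name of $v$ is correct. By the two tests, $V$ contains only leaves near $v$, and it contains every leaf at most $S+2$ levels beneath $v$. It therefore meets the subtree of every child and every grandchild of $v$.

On $V$, the triple test decides exactly whether $k$ is beneath the lowest common ancestor of $i,j$. This determines the tree induced on $V$, whose top split is the split at $v$. A side with one element is a leaf child. On a larger side, two elements across its top split are witnesses for that child. By induction, every call has a correct name and satisfies (7).

We next check the tables. In Step 6, the true signature depends only on the value of $v$. The difference between the signatures of two values has, as one component, the vector or matrix of Lemma 7 multiplied by $\Phi$. In the hidden case, $\Phi$ is also the feature matrix of the parent, so (7) applies to $F_p$. In both cases this component has norm at least $n^{-5S}/2$.

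The groups are therefore exactly the sets of pairs that give the same value of $v$. By induction, a call that does not fail returns the correct subtree and computes $v$ up to renaming. At the root, the signature also gives the label of each group.

If $v$ has Strahler number at most $s$, then one child has number at most $s-1$ and the other has number at most $s$. By induction, $\mathrm{Learn}(v,s)$ does not fail. In particular, the initial call succeeds.

Finally, each call is determined by a node and a view, so there are at most $2L(T+1)^S$ calls. Since $|V|\le2^d$, each call estimates $O(L+2^{3d})$ arrays of size $\mathrm{poly}(n)$. This gives the stated bounds. ∎

### B.5 Proof of Corollary 1

For random $g$ and balanced $h$, the matrix $B(z,z')=h(g(z,z'))$ has independent uniform signs. Rudelson and Vershynin (2008) prove that $\Pr[\sigma_n(B)\le t/\sqrt n]\le O(t)+e^{-\Omega(n)}$ for such a matrix. So with probability $1-o(1)$, the table $g$ is generic and $\sigma_n(B)\ge1/n$.

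Try all of the at most $L^4$ possible names for the children $l,r$ of the root. A correct choice exists, because each grandchild has a leaf at most $S$ levels beneath it. For a correct choice, let $i,j$ be the witnesses for $r$. Take $v_0=l$ and use the label $y=(f(X),x_i,x_j)$.

The two blocks of $F_0$ corresponding to $f(X)=\pm1$ differ by $n^{-2}BP_{ij\to r}^\top$. Lemma 5 gives $\sigma_n(F_0)\ge n^{-55S}$. If $r$ is a leaf, use its token in place of $(x_i,x_j)$. The blocks then differ by $B/n$, and the same bound holds.

Run the algorithm with $55S$ in place of $S$ to learn $l$, and learn $r$ in the same way. Then tabulate $f$ as a function of $(l,r)$. Stop any run that exceeds the time bound. At least one candidate equals $f$. Estimate all their errors to within $\varepsilon/2$ and return the best. ∎

## C Technical Details for Theorem 2

### C.1 Hiding a few leaves

Define a set $\Lambda$ of leaves recursively. For a leaf, take the leaf itself. If two children have equal Strahler numbers, take the union of their sets. Otherwise take the set of the child with the larger number.

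At the root, $|\Lambda|=2^S$. The path from the root to any member of $\Lambda$ passes $S$ sibling subtrees that meet $\Lambda$.

**Lemma 8.** Condition on any set of tokens that omits a leaf in the subtree of $b$. For every vector-valued function $F$, the expected conditional variance of $F(b)$ is at least $(1-4c^2T)\operatorname{Var}_b(F)$. In particular, the conditional law $\mu$ of $b$ satisfies
$$\mathbb E\|\mu\|^2\le10\rho^2T/n.$$

*Proof.* Further conditioning only decreases the expected conditional variance. So we may condition on all tokens except the omitted leaf. Apply the lower bound in (4) at each step from $b$ to that leaf.

For $F=I$, the conditional variance is $1-\|\mu\|^2$, and $\operatorname{Var}_b(F)\ge1-2/n$. Hence $\mathbb E\|\mu\|^2\le4c^2T+2/n\le10\rho^2T/n$. ∎

Let $\mathbf f(X)\in\mathbb R^{\mathcal Y}$ be the indicator vector of $f(X)$. Write
$$\mathbf f=\sum_{A\subseteq\Lambda}\mathbf f_A$$
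for its orthogonal (Hoeffding) decomposition in the tokens of $\Lambda$. The term $\mathbf f_A$ has mean zero in each token of $A$ and does not depend on $\Lambda\setminus A$. It may depend on all tokens outside $\Lambda$. Norms of functions below are $L^2$ norms.

**Lemma 9.** For nonempty $A\subseteq\Lambda$, we have $\|\mathbf f_A\|^2\le\theta^{\max(S+1-|A|,\,0)}$.

*Proof.* Fix $i\in A$. Call a sibling subtree on its path *blind* if it meets $\Lambda$ but not $A$. There are at least $S+1-|A|$ blind subtrees. Let $\mathcal X$ consist of all tokens except the members of $\Lambda$ in blind subtrees.

The function $\mathbf f_A$ is an orthogonal component of $\mathbb E[\mathbf f\mid\mathcal X]$ that involves $x_i$. Therefore
$$\|\mathbf f_A\|^2\le\mathbb E\operatorname{Var}_{x_i}\big(\mathbb E[\mathbf f\mid\mathcal X]\big).$$

For $p$ on the path to $i$, let $F_p(z)$ be the conditional mean of $\mathbf f$ given $p=z$ and the tokens of $\mathcal X$ outside the subtree of $p$. The quantity $\mathbb E\operatorname{Var}_p(F_p)$ is at most one at the root. At $p=i$ it equals the right side above.

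If the next sibling is not blind, its value is determined by $\mathcal X$. By (4), the quantity does not increase.

If the next sibling is blind, the next matrix is $M(\mu)F_p$, where $\mu$ is the conditional law of that sibling. The law $\mu$ is independent of $F_p$, since they depend on disjoint sets of tokens. By (3) and Lemma 8, the quantity is multiplied by at most $4\rho^2\cdot10\rho^2T/n=\theta$. ∎

### C.2 Proof of Theorem 2

Reveal everything except the encoders of $\Lambda$ in case (a), or the positions of $\Lambda$ in case (b). Let $\sigma$ denote this remaining random choice.

Define a *reference distribution* as follows. The input is uniform, and the label is drawn from its conditional law given only the leaves outside $\Lambda$. This distribution does not depend on $\sigma$.

View a query as a function $\varphi(X)\in[-1,1]^{\mathcal Y}$, so that $\|\varphi\|^2\le n$. Its true mean differs from its reference mean by
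$$\Delta(\sigma)=\sum_{A\ne\emptyset}\langle\varphi,\mathbf f_A^\sigma\rangle.$$
We claim that in both cases
$$\mathbb E_\sigma\Delta^2\le n\theta^{S+1}. \tag{8}$$

**Case (a).** A uniform permutation acts on the $(n-1)$-dimensional space of mean-zero functions of one token. By Schur orthogonality, its entries in an orthonormal basis are centered and uncorrelated, with variance $1/(n-1)$.

The permutations at different positions are independent. So the terms of $\Delta$ are uncorrelated, and Cauchy–Schwarz in the remaining variables gives
$$\mathbb E\Delta^2\le\sum_{A\ne\emptyset}(n-1)^{-|A|}\|\varphi_A\|^2\|\mathbf f_A\|^2.$$
Since $1/(n-1)\le\theta\le1$, Lemma 9 gives (8).

**Case (b).** The leaves of $\Lambda$ are placed among $m\ge4^{S+1}n$ free positions. Decompose $\varphi$ over these positions. For $|A|=t$, the set $\sigma(A)$ is a uniform $t$-subset, so $\mathbb E\|\varphi_{\sigma(A)}\|^2\le n/\binom mt$. Also,
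$$\binom{2^S}{t}^2\Big/\binom mt\le(4^S/m)^t\le(\theta/4)^t.$$
By the triangle inequality in $L^2(\sigma)$ and Lemma 9,
$$(\mathbb E\Delta^2)^{1/2}\le\sqrt n\sum_{t\ge1}(\theta/4)^{t/2}\,\theta^{\max(S+1-t,\,0)/2}\le\sqrt n\,\theta^{(S+1)/2}.$$
This proves (8).

**The oracle.** Fix the learner's random bits and answer every query with its reference mean. This produces $Q$ queries and a hypothesis $\hat f$, none of which depends on $\sigma$. Treat $\mathbb 1[\hat f(X)=y]$ as one more query.

By (8) and Markov's inequality, all $Q+1$ true means are within $\tau$ of their reference means, except with probability $(Q+1)n\theta^{S+1}/\tau^2$. Let the oracle return the reference mean whenever this is valid, and the true mean otherwise. Outside the exceptional event, the learner outputs $\hat f$, and its true accuracy exceeds its reference accuracy by at most $\tau$.

It remains to bound the reference accuracy. Let $\mu$ be the conditional law of the root given the leaves outside $\Lambda$. For bijective $h$, the reference accuracy is at most $\mathbb E\|\mu\|$, which is $o(1)$ by Lemma 8.

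For balanced $h$, it is at most $\tfrac12+\tfrac12\mathbb E|\langle\mu,h\rangle|$. Lemma 2 gives $|\mathbb Ef|\le2\rho/\sqrt n$, so $f$ has variance $1-o(1)$. Lemma 8 then gives
$$\mathbb E\langle\mu,h\rangle^2\le1-(1-4c^2T)(1-o(1))=o(1).$$
In both cases the reference accuracy is at most $1/|\mathcal Y|+o(1)$. Averaging over the revealed choices and the learner's random bits completes the proof. ∎
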